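\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lin}{lin}

\begin{document}
\title{Stochastic ADMM without Surjectivity:\\ Discontinuous Regularizers and Small Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic linearized ADMM is used to minimize $H(x)+F(Ax)$, with $F$ the $\ell_0$ penalty and $A$ an image gradient or a wavelet frame. Its convergence theory requires $A$ to be surjective, which these operators are not. We remove this assumption for piecewise smooth, possibly discontinuous $F$. With a small dual step and a large fixed penalty, the unmodified method converges for every matrix, provided $F$ has no concave kink. Conversely, a concave kink makes the result fail for a translate of $F$. We also identify what the method computes when the penalty is not large. For any penalty and small steps, it approaches stationary points of the model in which $F$ is replaced by its proximal hull. For $\ell_0$, convex $H$ and a small penalty, its average solves the convex $\ell_1$ model globally, up to a factor that tends to $2/(2-\sigma)$, where $\sigma$ is the dual step.
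\end{abstract}

\noindent\textbf{Keywords.} Non-convex optimization $\cdot$ stochastic ADMM $\cdot$ $\ell_0$ regularization $\cdot$ variance reduction

\noindent\textbf{AMS subject classifications.} 90C26 $\cdot$ 90C15 $\cdot$ 65K05

\section{Introduction}

Many models in imaging and learning combine a large sum of data terms with a penalty that promotes sparsity after a linear transform:
\begin{equation}\label{model}
\min_{x\in\R^d}\ \Phi(x):=H(x)+F(Ax),\qquad H=\frac1n\sum_{i=1}^nH_i,\quad A\in\R^{m\times d}.
\end{equation}
Here $H$ is smooth and $F$ is proper and lower semi-continuous (lsc). In computed tomography (CT), $H(x)=\frac1n\|\mathcal Rx-b\|^2$ for a discrete Radon transform $\mathcal R$, $F$ is a weighted count of non-zero entries, and $A$ is a discrete gradient or a redundant wavelet frame. In the graph-guided fused Lasso, $F$ is a multiple of the $\ell_1$ norm and $A$ stacks a graph matrix on the identity. In each case $m>d$.

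\subsection{Alternating direction method of multipliers}

Writing $z=Ax$ leads to the augmented Lagrangian
\[
\cL_\beta(x,z,u)=H(x)+F(z)+\ip{u}{Ax-z}+\tfrac\beta2\|Ax-z\|^2 .
\]
Bian, Liang and Zhang \cite{BLZ} proposed the following stochastic ADMM (SADMM), in which $\widetilde\nabla H$ estimates $\nabla H$:
\begin{equation}\label{alg}
\begin{aligned}
z_{t+1}&\in\arg\min_z\ \cL_\beta(x_t,z,u_t),\\
x_{t+1}&=x_t-\tfrac1\tau\big(\widetilde\nabla H(x_t)+A^Tu_t+\beta A^T(Ax_t-z_{t+1})\big),\\
u_{t+1}&=u_t+\sigma\beta(Ax_{t+1}-z_{t+1}).
\end{aligned}
\end{equation}
The last update increases $\cL_\beta$ by $\|u_{t+1}-u_t\|^2/(\sigma\beta)$, while the second controls only $A^T(u_{t+1}-u_t)$. Their analysis therefore takes $A$ surjective, with $\beta$ large and $\sigma<\lambda_{\min}(AA^T)/(24\|A\|^2)$.

Their experiments lie outside this theory in two ways. None of the three matrices is surjective. Moreover, the 3D CT experiment uses $\sigma=0.95$ and $\beta$ of order $10^{-11}$. This raises two questions. Does \eqref{alg} converge on these models for suitable constant parameters? And what does it compute when $\beta$ is small?

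\subsection{Contributions}

All our results concern the unmodified iteration \eqref{alg} and an arbitrary matrix $A$.
\begin{itemize}
\item[1.] For piecewise smooth $F$, surjectivity can be dropped if $F$ has no concave kink (Theorems \ref{main} and \ref{length}). Jumps and infinite values are allowed. For the two $\ell_0$ CT models, this gives linear convergence to a local minimizer with SVRG or periodically restarted SARAH (Corollary \ref{ct}).
\item[2.] The condition is exact: the result holds for $F$ and all its translates if and only if $F$ has no concave kink (Theorem \ref{nec}).
\item[3.] For any $\beta>0$ and small steps, SADMM finds stationary points of a relaxation of \eqref{model} (Theorem \ref{hull}). For $\ell_0$, convex $H$ and small $\beta$, it approximately solves an $\ell_1$ problem, for every $\sigma\in(0,1]$ and without vanishing steps (Theorem \ref{lone}).
\end{itemize}

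\subsection{Related work}

The standard analyses of non-convex ADMM assume surjectivity or a range condition \cite{LP,WYZ,BCN}. Other approaches increase the penalty \cite{SWFU,Yuan}, add a smoothing sequence \cite{ZL}, or assume restricted strong convexity \cite{BS}. For $\ell_0$ wavelet frame models with a fixed penalty, Dong and Zhang \cite{DZ} observed oscillating iterates and proposed averaging them.

The closest result is due to Lin, Yang, Chen and Ma \cite{LYCM}. They prove convergence of deterministic fixed-parameter ADMM under a subtransversality condition. They allow $\sigma=1$ and non-polyhedral geometry, which Theorem \ref{main} does not. However, their regularizer must be Lipschitz and weakly convex, so $\ell_0$ is excluded. Lemma \ref{calm} below uses their idea of comparing subgradients at a nearby feasible point, together with the residual monotonicity known from convex ADMM \cite{HY}. The new difficulty is to control the multiplier across jumps of $F$. For this we adapt a function introduced by Graf \cite{Graf} in many-body scattering. To our knowledge, no earlier result gives fixed-penalty convergence for $\ell_0$ composed with a general matrix.

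The proof of Theorem \ref{hull} combines the Moreau envelope argument of \cite{DD} with time windows, as in \cite{LJJ}. The mechanism behind Theorem \ref{lone} resembles the way integrate-and-fire networks solve $\ell_1$ problems \cite{CCL}.

\paragraph{Paper organisation}
Section \ref{pre} gives the definitions and Section \ref{ana} states the results. Section \ref{ex} applies them to the models of \cite{BLZ}. Complete proofs are in the appendix.

\section{Preliminaries}\label{pre}

We write $\E_t$ for expectation given the samples drawn before iteration $t$, and $\iota_Z$ for the indicator function of a set $Z$. Ties in \eqref{alg} are broken by a fixed measurable rule. Put $z_0=Ax_0$ and
\[
d_t=x_{t+1}-x_t,\quad r_t=Ax_{t+1}-z_{t+1},\quad y_t=u_t+\beta(Ax_t-z_{t+1}),\quad e_t=\nabla H(x_t)-\widetilde\nabla H(x_t).
\]
Then
\begin{equation}\label{rel}
u_{t+1}=u_t+\sigma\beta r_t,\qquad y_t=u_t+\beta(r_t-Ad_t),\qquad \nabla H(x_t)+A^Ty_t=e_t-\tau d_t .
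\end{equation}
Call $(z,y)$ a \emph{proximal pair} if $z\in\dom F$ and
\begin{equation}\label{prox}
F(w)\ge F(z)+\ip{y}{w-z}-\tfrac\beta2\|w-z\|^2\qquad\text{for all }w.
\end{equation}
The first update in \eqref{alg} says that $(z_{t+1},y_t)$ is a proximal pair. A triple $(x,Ax,u)$ is a \emph{fixed point} if $(Ax,u)$ is a proximal pair and $\nabla H(x)+A^Tu=0$. In that case $0$ is a Fr\'echet subgradient of $\Phi$ at $x$.

\begin{definition}\label{vr}
An estimator is \emph{variance-reduced} with constant $V$ if, for every bounded stopping time $\nu$,
\[
\E\sum_{t<\nu}\|e_t\|^2\le V\,\E\sum_{t<\nu}\|d_t\|^2<\infty.
\]
It has \emph{finite memory} $M$ if $\|e_t\|^2\le\frac VM\sum_{k=t-M}^{t-1}\|d_k\|^2$ on every sample path, where $d_k=0$ for $k<0$.
\end{definition}

Suppose each $\nabla H_i$ is $L$-Lipschitz. The first property holds for SAGA and SARAH initialized with exact gradients. Indeed, multiplying the MSE bound and the geometric decay inequality of \cite[Definition 2.1]{DTLDS} by $\mathbf 1_{t<\nu}$ and summing gives $V=2(V_1+V_\Upsilon/\rho)$ in their notation. SVRG and SARAH restarted every $M$ steps satisfy $\|e_t\|\le2L\sum_{k=t-M}^{t-1}\|d_k\|$, so they have finite memory.

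Finitely many affine hyperplanes partition $\R^m$ into relatively open polyhedra, according to the signs of their defining functions. We call these \emph{cells}.

\begin{definition}\label{pw}
The function $F$ is \emph{piecewise smooth} if $F=Q+P+J$, where, for some such partition,
\begin{itemize}
\item $Q$ has a bounded, Lipschitz gradient;
\item $P:\R^m\to\R$ is continuous, and affine on each cell;
\item $J:\R^m\to\R\cup\{+\infty\}$ is lsc, and constant on each cell.
\end{itemize}
It has a \emph{concave kink} at $\bar z\in\dom F$ if $P+\iota_{\{J\le J(\bar z)\}}$ is not convex on any ball centred at $\bar z$.
\end{definition}

For example, let $F(z)=\sum_i\phi_i(z_i)$. Suppose each $\phi_i$ is lsc and has finitely many breakpoints, between which it is either $+\infty$ or has a bounded Lipschitz derivative. Subtracting the jumps and the changes of slope shows that $F$ is piecewise smooth. It has no concave kink exactly when the slope does not decrease at any breakpoint where $\phi_i$ is continuous.

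This covers $\ell_0$, $\ell_1$, MCP, SCAD and the $0/1$ loss, with or without box constraints, as well as finite label sets. Group $\ell_0$ penalties, including the isotropic one for gradients, also have no concave kink. The indicator of $\{\|z\|_0\le k\}$, $0<k<m$, has one at the origin.

For a cell $Z$, let $\lin Z=\operatorname{span}(Z-Z)$ and $N_Z=(\lin Z)^\perp\cap\ker A^T$. Fix $s>0$ such that
\begin{equation}\label{sdef}
s\,\dist(y,N_Z)\le\|A^Ty\|\qquad\text{for every cell $Z$ and every }y\perp\lin Z.
\end{equation}
Such an $s$ always exists. For separable $F$ and $A\neq0$, one may take the smallest non-zero singular value among all row submatrices of $A$. For surjective $A$, one may take $s^2=\lambda_{\min}(AA^T)$.

\begin{definition}[KL exponent]
The function $\Phi$ has Kurdyka--\L ojasiewicz (KL) exponent $\vartheta\in[\frac12,1)$ at $x^*$ if there are $c,\eta>0$ such that $\dist(0,\partial\Phi(x))\ge c(\Phi(x)-\Phi(x^*))^\vartheta$ whenever $\|x-x^*\|<\eta$ and $0<\Phi(x)-\Phi(x^*)<\eta$.
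\end{definition}

Here $\partial$ is the limiting subdifferential. Semi-algebraic lsc functions and continuous subanalytic functions have such an exponent at each stationary point \cite{BDL,BST}.

\section{Convergence analysis}\label{ana}

The following holds throughout.

\begin{assumption}
The gradient $\nabla H$ is $L$-Lipschitz with $L>0$, $F$ is lsc, both $H$ and $F$ are bounded below, and $Ax_0\in\dom F$.
\end{assumption}

We use the stability function
\[
\Psi_t=\cL_\beta(x_t,z_t,u_t)+\tfrac1\beta\|u_t\|^2\ \ge\ H(x_t)+F(z_t).
\]
It need not decrease at every step, so we bound its cumulative change.

\begin{theorem}\label{main}
Let $F$ be piecewise smooth with no concave kink, let $A$ be arbitrary, and let the estimator be variance-reduced. Fix $x_0,u_0$, $\varepsilon\in(0,1]$ and
\[
\kappa\ge\max\{\|A\|^2,s^2\},\qquad 0<\sigma\le\frac{s^2}{3000\kappa}.
\]
There are constants $\beta_0$ and $C$ such that, for every $\beta\ge\beta_0$ and $\tau=\kappa\beta$, the following hold with probability at least $1-C/\beta$. If the estimator has finite memory, they hold on every sample path.
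\begin{itemize}
\item[(i)] The multipliers $u_t$ are bounded, and
\[
\sum_t\big(\|x_{t+1}-x_t\|^2+\|z_{t+1}-z_t\|^2+\|u_{t+1}-u_t\|^2+\|\nabla H(x_t)+A^Ty_t\|^2\big)<\infty .
\]
\item[(ii)] The value $J(z_t)$ is eventually constant.
\item[(iii)] Every cluster point $(x^*,z^*,u^*)$ is a fixed point with $\Phi(x^*)\le\Phi(x_0)+\varepsilon$. If $H$ and $Q$ are convex, then $x^*$ is a local minimizer of $\Phi$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline]
We must bound the total dual ascent $\sum_t\sigma\beta\|r_t\|^2$. A modified squared norm of $u_t$ controls the steps at which $\beta\|r_t\|$ exceeds a constant (Lemma \ref{graf}). Local convexity controls the remaining steps, at a cost $O(1/\beta)$ each time a jump interrupts it (Lemma \ref{calm}). Each interruption requires a step of energy bounded below independently of $\beta$, which absorbs this cost.
\end{proof}

\begin{theorem}\label{length}
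In Theorem \ref{main}, let the estimator have finite memory. Suppose that $(x_t)$ is bounded and that $\Phi$ has a KL exponent at each of its cluster points. Then $(x_t,z_t,u_t)$ has finite length and converges to a fixed point. If the exponents equal $\frac12$, the convergence is R-linear.
\end{theorem}

The proof is pathwise. It avoids KL inequalities in expectation, which can fail \cite{NZ}.

\begin{theorem}\label{nec}
Let $F$ be piecewise smooth with a concave kink, translated so that the kink is at $0$. There are $A\in\R^{m\times1}$, a strongly convex quadratic $H$ and $\varepsilon\in(0,1]$ such that no $\beta>0$ admits a fixed point with $\Phi(x)\le\Phi(0)+\varepsilon$. Hence, for $x_0=0$, the conclusions of Theorem \ref{main} fail for all $\beta,\sigma,\tau>0$.
\end{theorem}

\begin{remark}[Choice of parameters]
The condition on $\sigma$ has the same form as in \cite{BLZ}, with $s^2$ in place of $\lambda_{\min}(AA^T)$. The threshold $\beta_0$ depends on the data and the starting point, and our proof makes it exponentially large in $m$. A large penalty also admits many fixed points. The next two results therefore dispense with it.
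\end{remark}

Let $F_\beta=(F+\frac\beta2\|\cdot\|^2)^{**}-\frac\beta2\|\cdot\|^2$ be the \emph{proximal hull} of $F$ \cite{RW}. The function $\Phi_\beta=H+F_\beta\circ A$ is $\varrho$-weakly convex, with $\varrho=L+\beta\|A\|^2$. Let $\hat x$ denote the minimizer of $\Phi_\beta+\varrho\|\cdot-x\|^2$. Then $2\varrho(x-\hat x)\in\partial\Phi_\beta(\hat x)$, so $\|x-\hat x\|$ measures stationarity for $\Phi_\beta$.

\begin{theorem}\label{hull}
Let $H$ be Lipschitz, and let $F$ be finite with $|F(z)-F(w)|\le G(1+\|z-w\|)$ for some $G$. Suppose $u_0=0$, $\E_te_t=0$, and $\E_t\|e_t\|^2$ is bounded by a fixed constant. For every $A$ and every $\beta>0$ there is $C$ such that, for all $\sigma\in(0,1]$, $\tau\ge1/\sigma$ and $T\ge1$,
\[
\frac1T\sum_{t<T}\E\|x_t-\hat x_t\|^2\le C\Big(\sigma+\frac1{\sqrt{\sigma\tau}}+\frac\tau T\Big).
\]
\end{theorem}

The bound is $O(T^{-1/4})$ for $\sigma=T^{-1/4}$ and $\tau=T^{3/4}$. Concave kinks and plain stochastic gradients are allowed. For $F=\lambda\|\cdot\|_0$, put
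\[
\mu=\sqrt{2\lambda\beta},\qquad\theta=\sqrt{2\lambda/\beta}.
\]
The hull is then the penalty of \cite{SBA}: each coordinate contributes $\mu|z_i|-\beta z_i^2/2$ if $|z_i|\le\theta$, and $\lambda$ otherwise. Well below the threshold $\theta$, this is close to $\mu\|z\|_1$. For convex $H$, the connection with $\ell_1$ needs no small steps.

\begin{theorem}\label{lone}
Let $F=\lambda\|\cdot\|_0$, let $H\ge0$ be convex, and let the estimator be variance-reduced with $\E_te_t=0$. Take $u_0=0$, $\sigma\in(0,1]$, $\eta\in(0,\frac16)$ and $\tau\ge\max\{4L,4\sqrt V,\beta\|A\|^2/\eta\}$. Let $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, and let $\Omega$ be the event that $\|Ax_t\|_\infty\le\eta\theta$ for all $t\le T$. For any $x^*$, put
\[
B=H(x^*)+\mu\|Ax^*\|_1+\frac{\tau\|x_0-x^*\|^2}{2T}.
\]
Then
\[
\E\Big[\mathbf 1_\Omega\Big(H(\bar x_T)+\big(1-\tfrac\sigma2-3\eta\big)\mu\|A\bar x_T\|_1\Big)\Big]\le B+\frac{4m\lambda}{\sigma T}.
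\]
If $\|Ax^*\|_\infty\le\eta\theta/2$, then also $\mathbb P(\Omega^c)\le8\|A\|^2TB/(\tau\eta^2\theta^2)$.
\end{theorem}

\begin{remark}[Small penalties]\label{small}
Fix $\mu,\sigma,\tau$ and let $\beta\to0$, with $\lambda=\mu^2/(2\beta)$, $T=\lceil\beta^{-3/2}\rceil$ and $\eta=\beta^{1/8}$. Then $\mathbb P(\Omega)\to1$ and
\[
\limsup_{\beta\to0}\ \E\big[\mathbf 1_\Omega\big(H(\bar x_T)+\mu\|A\bar x_T\|_1\big)\big]\le\frac2{2-\sigma}\inf_x\big\{H(x)+\mu\|Ax\|_1\big\}.
\]
In contrast, every global minimizer of the $\ell_0$ model has $Ax=0$ once $\lambda>H(0)$.
\end{remark}

\section{Examples}\label{ex}

We apply the results to the three models tested in \cite{BLZ}. No new numerical experiments are reported.

\subsection{Graph-guided fused Lasso}
Here $H$ is an average of sigmoid losses, $Q=J=0$, and $A$ is injective. The proof of Theorem \ref{main} bounds $F(z_t)$, and hence $z_t$ and $x_t$. Since $\Phi$ is continuous and subanalytic, Theorem \ref{length} gives convergence of the whole sequence for estimators with finite memory.

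\subsection{Wavelet frame and TV-$\ell_0$ CT reconstruction}

\begin{corollary}\label{ct}
Let $H(x)=\frac1n\|\mathcal Rx-b\|^2$ and $F(z)=\sum_i\lambda_i\mathbf 1_{z_i\ne0}$ with $\lambda_i\ge0$, where $\mathcal R$ and $A$ are arbitrary. With the parameters and probability of Theorem \ref{main}:
\begin{itemize}
\item[(a)] The set $\{i:\lambda_i>0,\ (z_t)_i=0\}$ is eventually constant.
\item[(b)] If the estimator has finite memory, then $(x_t,z_t,u_t)$ converges R-linearly, and $\lim x_t$ is a local minimizer of $\Phi$.
\item[(c)] If $\mathcal R$ is injective, then $x_t$ converges to a local minimizer for every variance-reduced estimator.
\end{itemize}
\end{corollary}

No boundedness of the iterates is assumed. If $A$ is the incidence matrix of a graph on $d\ge2$ vertices, one may take $s=2/d$, because non-zero Laplacian eigenvalues of its subgraphs are at least $4/d^2$.

The 3D experiment in \cite{BLZ} takes $\lambda$ of order $10^{-2}$, so $\theta$ is of order $4\cdot10^4$. Every non-zero gradient entry of a fixed point is at least $\theta$ in absolute value. The iteration therefore has no fixed point at a non-constant image of smaller contrast. For such images, Theorem \ref{lone} is the relevant statement about long runs, with $1-\sigma/2=0.525$.

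\section{Conclusion}

For piecewise smooth regularizers, discontinuities do not prevent SADMM from converging without surjectivity, whereas concave kinks can. At smaller penalties, its guarantees concern a relaxed objective. Two questions remain open here. One is whether Theorem \ref{main} extends to $\sigma$ near $1$. The other is whether it holds with probability one for SAGA and randomly restarted SARAH.

\appendix
\section{Proofs of main theorems}

Until the end of the proof of Theorem \ref{main}, its hypotheses are in force. Positive constants $c,C$ may depend on everything fixed in that theorem, but not on $\beta$, the time or the sample path. We take $\beta$ larger than a threshold of the same kind. Put
\[
\Delta=\Phi(x_0)+1-\inf H-\inf F.
\]
Let $G_F$ be a Lipschitz constant of $Q+P$. Let $j_0\in(0,1]$ be at most every gap between distinct finite values of $J$.

\subsection{Properties of piecewise smooth functions}

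Disjoint closed polyhedra are a positive distance apart. Combining this with Hoffman's error bound \cite{Hof}, we obtain $\delta_0>0$ and $h\ge1$ such that, for all cells $Z,Z'$ and all $z\in Z$:
\begin{itemize}
\item[(H1)] If $\|Ax-z\|\le\delta_0$, there is $x'$ with $Ax'\in\overline Z$ and $\|x'-x\|\le h\|Ax-z\|$.
\item[(H2)] If $w\in Z'$ and $\|w-z\|\le\delta_0$, there is $\bar z\in\overline Z\cap\overline{Z'}$ with $\|\bar z-z\|\le h\|w-z\|$.
\end{itemize}

\begin{lemma}[Local convexity]\label{loc}
There is $\gamma_1>0$, independent of $\beta$, with the following property. Let $(z,y)$ be a proximal pair with $z\in Z$ and $\|y\|^2\le2\beta\Delta$. Put $\tilde y=y-\nabla Q(z)$, and let $\|w-z\|\le\gamma_1/\sqrt\beta$. Then $J(w)\ge J(z)$. If $J(w)=J(z)$, then
\[
P(w)\ge P(z)+\ip{\tilde y}{w-z}.
\]
If $w\in\overline Z$, both inequalities are equalities.
\end{lemma}

\begin{proof}
By \eqref{prox},
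\[
J(w)\ge J(z)-(G_F+\sqrt{2\beta\Delta})\|w-z\|-\tfrac\beta2\|w-z\|^2 .
\]
For small $\gamma_1$, the right side exceeds $J(z)-j_0$ on the ball of radius $h\gamma_1/\sqrt\beta$ about $z$. So $J\ge J(z)$ on this ball. By lower semi-continuity, $J\le J(z)$ on $\overline Z$.

Let $f=P-\ip{\tilde y}{\cdot}+\iota_{\{J\le J(z)\}}$. By \eqref{prox}, $f(z+v)-f(z)\ge-O(\|v\|^2)$. The left side is positively homogeneous for small $v$, so $z$ is a local minimizer of $f$. As $f$ is affine on $\overline Z$ and $Z$ is relatively open, $f$ is constant on $\overline Z$. This proves the last assertion.

For $z_1\in Z$ and small $v$, the points $z_1+v$ and $z+v$ lie in one cell, whose closure contains $Z$. Hence $f(z_1+v)-f(z_1)=f(z+v)-f(z)$, and every point of $Z$ is a local minimizer of $f$.

Now let $w\in Z'$ satisfy $J(w)=J(z)$, and take $\bar z$ from (H2). Then $J(\bar z)=J(z)$, so $f$ is convex on a ball about $\bar z$. The interior of this ball contains points of $Z$, which are local minimizers with value $f(\bar z)$. Thus $\bar z$ minimizes $f$ on the ball. Since $f$ is affine on $[\bar z,w]\subset\overline{Z'}$, we get $f(w)\ge f(\bar z)=f(z)$.
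\end{proof}

\subsection{Estimates for the dual ascent}

Write
\[
\cL_t=\cL_\beta(x_t,z_t,u_t),\qquad\cL'_t=\cL_\beta(x_t,z_{t+1},u_t)\le\cL_t,\qquad S_t=\tau\|d_t\|^2+\sigma\beta\|r_t\|^2 .
\]
For large $\beta$, the gradient of $\cL_\beta(\cdot,z_{t+1},u_t)$ is $\frac98\tau$-Lipschitz, and it equals $e_t-\tau d_t$ at $x_t$. So the $x$-update changes $\cL_\beta$ by at most
\[
\ip{e_t}{d_t}-\tfrac7{16}\tau\|d_t\|^2\le\tfrac4\tau\|e_t\|^2-\tfrac38\tau\|d_t\|^2.
\]
Including the $u$-update gives
\begin{equation}\label{desc}
\cL_{t+1}\le\cL'_t-\tfrac38S_t+2\sigma\beta\|r_t\|^2+\|e_t\|^2 .
\end{equation}

Call $t$ \emph{good} if $\Psi_t\le\Phi(x_0)+\varepsilon$. Since $\cL'_t=H(x_t)+F(z_{t+1})+(\|y_t\|^2-\|u_t\|^2)/(2\beta)$, every good time satisfies
\begin{equation}\label{good}
\|y_t\|^2+\|u_t\|^2\le2\beta\Delta,\qquad\|\nabla H(x_t)\|^2\le2L(H(x_t)-\inf H)\le2L\Delta .
\end{equation}
In particular $\|Ax_t-z_{t+1}\|\le2\sqrt{\Delta/\beta}\le\delta_0$. Let $Z_t$ be the cell of $z_{t+1}$. By (H1), there is $x'_t$ with
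\begin{equation}\label{xp}
Ax'_t\in\overline{Z_t},\qquad\|x'_t-x_t\|\le C\sqrt{S_t/\beta}.
\end{equation}

\begin{lemma}[Large residuals]\label{graf}
There are $R>0$ and $W:\R^m\to\R$, independent of $\beta$, with $\|u\|^2\le W(u)\le\|u\|^2+R^2$, such that at every good time
\[
\tfrac4\beta\big(W(u_{t+1})-W(u_t)\big)+\sigma\beta\|r_t\|^2\,\mathbf 1_{\beta\|r_t\|\ge R}\le\tfrac1{16}S_t+\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Put $N_t=N_{Z_t}$. Since $r_t=A(x_{t+1}-x'_t)+(Ax'_t-z_{t+1})$, we have $r_t\perp N_t$. By \eqref{prox}, the component of $y_t$ in $\lin Z_t$ has norm at most $G_F$. Apply \eqref{sdef} to the other component, and use \eqref{rel}, \eqref{good} and $\beta\|A\|\le\tau/s$. This gives
\[
\dist(y_t+\beta Ad_t,N_t)\le G+\xi,
\]
where
\[
G=1+G_F+\frac{\|A\|G_F+\sqrt{2L\Delta}}s,\qquad\xi=\frac{2\tau\|d_t\|+\|e_t\|}s .
\]
Let $b=(1-\sigma)\beta\|r_t\|\ge\frac\beta2\|r_t\|$. Since $u_{t+1}=y_t+\beta Ad_t-(1-\sigma)\beta r_t$,
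\begin{equation}\label{two}
\dist(u_{t+1},N_t)\le G+\xi+b,\qquad\ip{u_{t+1}}{r_t}\le(G+\xi-b)\|r_t\| .
\end{equation}

\textbf{Step 2.} Let $\mathcal N$ consist of $\R^m$ and all intersections of the subspaces $N_Z$. This family is finite, so there is $K\ge1$ with
\[
\dist(u,N\cap N')\le K\big(\dist(u,N)+\dist(u,N')\big)\qquad(N,N'\in\mathcal N).
\]
Put $\Lambda=6K+1$, $R_N=G\Lambda^{\operatorname{codim}N}$ and $R=8G\Lambda^m$. With $\Pi_N$ the orthogonal projection onto $N$, define
\[
W(u)=\max_{N\in\mathcal N}\big\{\|\Pi_Nu\|^2+R_N^2\big\}=\|u\|^2+\max_{N\in\mathcal N}\big\{R_N^2-\dist(u,N)^2\big\}.
\]
Let $N$ attain the maximum at $u_{t+1}$. Then
\begin{equation}\label{dW}
W(u_{t+1})-W(u_t)\le\|\Pi_Nu_{t+1}\|^2-\|\Pi_Nu_t\|^2\le2\sigma\beta\ip{\Pi_Nu_{t+1}}{r_t}.
\end{equation}
Comparison with $\R^m$ gives $\dist(u_{t+1},N)\le R_N$.

\textbf{Step 3.} If $N\subset N_t$ and $\beta\|r_t\|<R$, the right side of \eqref{dW} vanishes and the lemma holds. In the remaining cases we claim that
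\[
4R_N\le\xi+b .
\]
This is immediate if $\beta\|r_t\|\ge R$. If $N\not\subset N_t$, then $R_{N\cap N_t}\ge\Lambda R_N$. Maximality of $N$ gives $\dist(u_{t+1},N\cap N_t)\ge(\Lambda-1)R_N=6KR_N$, and hence $\dist(u_{t+1},N_t)\ge5R_N$. The claim now follows from \eqref{two} and $G\le R_N$.

Using \eqref{two} again, we obtain
\[
\ip{\Pi_Nu_{t+1}}{r_t}\le(2R_N+\xi-b)\|r_t\|\le\tfrac32\xi\|r_t\|-\tfrac\beta4\|r_t\|^2\le\frac{9\xi^2}{2\beta}-\frac\beta8\|r_t\|^2 .
\]
Insert this in \eqref{dW} and multiply by $4/\beta$. The resulting error term is
\[
\frac{36\sigma\xi^2}\beta\le\frac{180\sigma\kappa}{s^2}\Big(\tau\|d_t\|^2+\frac{\|e_t\|^2}\tau\Big)\le\tfrac1{16}S_t+\|e_t\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Steps between jumps]\label{calm}
There is $\gamma>0$, independent of $\beta$, with the following property. If every $t\in[t_0,t_1]$ is good and has $S_t\le\gamma$, then $J(z_{t+1})$ is constant on this interval, and
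\[
\sum_{t=t_0}^{t_1}\sigma\beta\|r_t\|^2\le CS_{t_0}+\frac1{32}\sum_{t=t_0}^{t_1}S_t+C\sum_{t=t_0}^{t_1}\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $t\in[t_0,t_1)$. The mutual distances of $z_{t+1}$, $z_{t+2}$ and $Ax'_t$ are at most $C\sqrt{(S_t+S_{t+1})/\beta}$. For small $\gamma$, Lemma \ref{loc} therefore applies at both $z_{t+1}$ and $z_{t+2}$. It shows that $J$ has the same value at all three points. With $\tilde y_t=y_t-\nabla Q(z_{t+1})$, it also gives, for $w\in\{z_{t+1},Ax'_t\}$,
\[
P(z_{t+2})\ge P(w)+\ip{\tilde y_t}{z_{t+2}-w},\qquad P(w)\ge P(z_{t+2})+\ip{\tilde y_{t+1}}{w-z_{t+2}}.
\]
Put $\omega_t=(S_t+S_{t+1})/\beta+\|e_t\|^2+\|e_{t+1}\|^2$. Adding the two inequalities and using that $\nabla Q$ is Lipschitz, we get
\begin{equation}\label{mon}
\ip{y_{t+1}-y_t}{z_{t+2}-w}\ge-C\omega_t .
\end{equation}
Write $\delta d=d_{t+1}-d_t$, $\delta r=r_{t+1}-r_t$ and $X_t=\beta(\|\delta d\|^2+\|\delta r\|^2)$. By \eqref{rel},
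\[
y_{t+1}-y_t=\beta(\sigma r_t+\delta r-A\delta d),\qquad\|A^T(y_{t+1}-y_t)+\tau\delta d\|\le C\sqrt{\omega_t}.
\]

First take $w=z_{t+1}$, so that $z_{t+2}-w=Ad_{t+1}-\delta r$. Then \eqref{mon} gives
\[
\beta\ip{\sigma r_t+\delta r-A\delta d}{\delta r}+\tau\ip{\delta d}{d_{t+1}}\le C\omega_t .
\]
The left side equals
\[
\tfrac12(S_{t+1}-S_t)+\beta\big[(1-\tfrac\sigma2)\|\delta r\|^2-\ip{A\delta d}{\delta r}+\tfrac\kappa2\|\delta d\|^2\big].
\]
The bracket is a positive definite form, because $\sigma<1$ and $\kappa\ge\|A\|^2$. Hence
\begin{equation}\label{F1}
cX_t\le S_t-S_{t+1}+C\omega_t .
\end{equation}

Next take $w=Ax'_t$, so that $z_{t+2}-w=A(x_{t+2}-x'_t)-r_{t+1}$. Then \eqref{mon} gives
\[
\sigma\beta\|r_{t+1}\|^2+\beta\ip{(1-\sigma)\delta r-A\delta d}{r_{t+1}}+\tau\ip{\delta d}{x_{t+2}-x'_t}\le C\omega_t .
\]
By \eqref{xp}, the last two terms on the left are at most $C\sqrt{X_t(S_t+S_{t+1})}$ in absolute value. Thus
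\[
\sigma\beta\|r_{t+1}\|^2\le\tfrac1{128}(S_t+S_{t+1})+CX_t+C\omega_t .
\]
Sum over $t$, bound $\sum X_t$ by telescoping \eqref{F1}, and add $\sigma\beta\|r_{t_0}\|^2\le S_{t_0}$. The coefficient of $\sum S_t$ is at most $\frac1{64}+C/\beta\le\frac1{32}$.
\end{proof}

\begin{lemma}[Cumulative descent]\label{key}
If all $t<T$ are good, then
\[
\Psi_T+\frac18\sum_{t<T}S_t\le\Phi(x_0)+\frac C\beta+C\sum_{t<T}\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{t<T}S_t$. Removing the times with $S_t>\gamma$ splits $[0,T)$ into at most $1+\Sigma/\gamma$ intervals. In each interval, apply Lemma \ref{calm} from the first time with $S_t\le32R^2/\beta$, if there is one, to the end of the interval. Each initial term is at most $C/\beta$.

Every time not covered in this way has $S_t>32R^2/\beta$, since $32R^2/\beta<\gamma$ for large $\beta$. At such a time, either $\beta\|r_t\|\ge R$, or $\sigma\beta\|r_t\|^2\le R^2/\beta\le S_t/32$. Summing Lemma \ref{graf} over all $t<T$ therefore gives
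\[
\sum_{t<T}\sigma\beta\|r_t\|^2+\frac4\beta\|u_T\|^2\le\Big(\frac1{16}+\frac1{32}+\frac C{\beta\gamma}\Big)\Sigma+\frac C\beta+C\sum_{t<T}\|e_t\|^2 .
\]
For large $\beta$, the coefficient of $\Sigma$ is at most $\frac18$. Add twice this inequality to the sum of \eqref{desc}, and use $\cL_0=\Phi(x_0)$.
\end{proof}

\subsection{Proofs of the convergence and necessity theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu$ be the first time that is not good, which is a stopping time. Apply Lemma \ref{key} at $\min\{\nu,T\}$ and take expectations. By Definition \ref{vr}, the error term is at most $(CV/\tau)\E\sum S_t\le\frac1{16}\E\sum S_t$. Since $\Psi_t\ge\inf H+\inf F$, letting $T\to\infty$ gives
\[
\E\sum_{t<\nu}S_t\le16\Delta,\qquad\E\sum_{t<\nu}\|e_t\|^2\le16V\Delta/\tau .
\]
On $\{\nu<\infty\}$, Lemma \ref{key} forces $C\sum_{t<\nu}\|e_t\|^2\ge\varepsilon/2$. Markov's inequality yields $\mathbb P(\nu<\infty)\le C/\beta$. With finite memory, the error term is absorbed on every path, so $\nu=\infty$ and both sums are always finite.

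Assume now that $\nu=\infty$ and both sums are finite. Then (i) follows from \eqref{rel}, \eqref{good} and $z_{t+1}=Ax_{t+1}-r_t$. Since $S_t\to0$, Lemma \ref{calm} gives (ii).

Along a subsequence converging to $(x^*,z^*,u^*)$, we have $y_t\to u^*$ and $z_{t+1}\to z^*=Ax^*$. Taking $w=z^*$ in \eqref{prox} and using lower semi-continuity gives $F(z_{t+1})\to F(z^*)$. Passing to the limit in \eqref{prox} and \eqref{rel} shows that the limit is a fixed point. Its value is bounded as claimed, because $H(x_t)+F(z_t)\le\Psi_t\le\Phi(x_0)+\varepsilon$.

If $Q$ is convex, Lemma \ref{loc} gives $F(w)\ge F(z^*)+\ip{u^*}{w-z^*}$ for $w$ near $z^*$. For points with $J(w)>J(z^*)$, this uses the gap $j_0$. If $H$ is convex too, adding its gradient inequality shows that $x^*$ is a local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{length}]
Put $\Sigma_t=\sum_{k\ge t}S_k$ and $a_t=(\Sigma_{t-M}-\Sigma_{t+1})^{1/2}$. By \eqref{desc}, the sequence $\cL'_t$ is non-increasing up to summable errors. It is bounded below, so it has a limit $\Phi_\infty$. For large $t$, sum \eqref{desc} from $t$ to infinity, and use Lemma \ref{calm} and finite memory:
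\[
\tfrac14\Sigma_t\le\cL'_t-\Phi_\infty+CS_t+\frac{CV}\tau\Sigma_{t-M}.
\]
We choose $\beta_0$ so that also $CV/\tau\le\frac18$. Then
\begin{equation}\label{tail}
\tfrac18\Sigma_{t-M}\le\cL'_t-\Phi_\infty+Ca_t^2 .
\end{equation}
From now on, constants may depend on $\beta$ and the sample path.

By \eqref{rel} and \eqref{xp}, the vectors $\nabla H(x_t)+A^Ty_t$, $Ax_t-z_{t+1}$ and $x'_t-x_t$ are $O(a_t)$. The equality case of Lemma \ref{loc} gives $F(Ax'_t)=F(z_{t+1})+\ip{y_t}{Ax'_t-z_{t+1}}+O(a_t^2)$. Hence
\[
\Phi(x'_t)=\cL'_t+\ip{\nabla H(x_t)+A^Ty_t}{x'_t-x_t}+O(a_t^2)=\cL'_t+O(a_t^2).
\]
The same lemma shows that $\tilde y_t+\nabla Q(Ax'_t)$ is a Fr\'echet subgradient of $F$ at $Ax'_t$. Thus $\dist(0,\partial\Phi(x'_t))\le Ca_t$.

The cluster set of $(x_t)$ is compact. By the previous proof, $\Phi=\Phi_\infty$ on it. Cover it by finitely many KL neighbourhoods, as in \cite{BST}, and let $\vartheta$ be the largest exponent. For large $t$,
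\begin{equation}\label{kl}
\Phi(x'_t)-\Phi_\infty\le Ca_t^{1/\vartheta}.
\end{equation}
With \eqref{tail}, this gives $\Sigma_{t-M}\le Ca_t^{1/\vartheta}$. Unless the sequence is eventually constant, concavity yields
\[
a_t\le C\,\Sigma_{t-M}^{-\vartheta}(\Sigma_{t-M}-\Sigma_{t+1})\le C\big(\Sigma_{t-M}^{1-\vartheta}-\Sigma_{t+1}^{1-\vartheta}\big).
\]
So $\sum\sqrt{S_t}\le\sum a_t<\infty$, which gives finite length. If $\vartheta=\frac12$, then $\Sigma_{t+1}\le(1-1/C)\Sigma_{t-M}$, which gives the linear rate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ct}]
If $\lambda_i>0$ and $t\ge1$, then $(z_t)_i$ is zero or at least $\sqrt{2\lambda_i/\beta}$ in absolute value. Since $z_{t+1}-z_t\to0$, (a) follows. Call the final set $I$, and let $U=\{x:(Ax)_i=0\text{ for }i\in I\}$.

For large $t$, we have $x'_t\in U$, and $y_t$ is supported on $I$, so $A^Ty_t\perp U$. By \eqref{rel}, $\Pi_U\nabla H(x'_t)\to0$. If $\mathcal R$ is injective, it follows that $x'_t$ and $x_t$ converge to the unique minimizer of $H$ on $U$. Theorem \ref{main}(iii) gives (c).

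With finite memory, $\|\Pi_U\nabla H(x'_t)\|\le Ca_t$. A least squares function satisfies $H-\min_UH\le C\|\Pi_U\nabla H\|^2$ on all of $U$, and $F(Ax'_t)$ is eventually constant. Hence \eqref{kl} holds with $\vartheta=\frac12$, without any boundedness assumption. The rest of the preceding proof gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Near $0$, the function $P-P(0)+\iota_{\{J\le J(0)\}}$ agrees with a non-convex, positively homogeneous function $\psi$. Let $Y=\{y:\ip y\cdot\le\psi\}$.

If $Y=\emptyset$, put $v=0$ and $c=0$. Otherwise the support function of $Y$ is convex, so it differs from $\psi$. Choose $v$ and $c\in\R$ with
\[
\sup_{y\in Y}\ip yv<c<\psi(v).
\]
In this case also $-\psi(-v)<c$. In both cases, set $Ax=xv$ and $H(x)=Kx^2-(c+\ip{\nabla Q(0)}v)x$ for $x\in\R$, and take $\varepsilon=j_0/2$.

As $K\to\infty$, the set $\{\Phi\le\Phi(0)+\varepsilon\}$ shrinks to $\{0\}$ and $\inf H\to0$. For large $K$, its points therefore satisfy $J(xv)=J(0)$ and
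\[
\Phi(x)-\Phi(0)=\psi(xv)-cx+\big[Kx^2+Q(xv)-Q(0)-x\ip{\nabla Q(0)}v\big].
\]
At any such $x\ne0$, the function $\Phi$ is differentiable and $x\Phi'(x)>0$. So a fixed point in this set must have $x=0$.

At $x=0$, \eqref{prox} and homogeneity force $u-\nabla Q(0)\in Y$, while stationarity forces $\ip{u-\nabla Q(0)}v=c$. These conditions are incompatible.

Finally, Theorem \ref{main}(i) would bound $\nabla H(x_t)$, and hence $x_t$. There would then be a cluster point, contradicting (iii).
\end{proof}

\subsection{Proofs for arbitrary and small penalties}

\begin{proof}[Proof of Theorem \ref{hull}]
Here constants may depend on $\beta$, but not on $\sigma,\tau,T$.

\textbf{Step 1: bounds.} Taking $w=z+y/\beta$ in \eqref{prox} gives $\|y\|^2/(2\beta)\le G(1+\|y\|/\beta)$, so $\|y_t\|\le C$. Hence $d_t$ is $O(1/\tau)$ in $L^2$. Since
\begin{equation}\label{avg}
u_{t+1}=(1-\sigma)u_t+\sigma(y_t+\beta Ad_t),
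\end{equation}
the variables $u_t$ and $r_t$ are bounded in $L^2$.

The inequality $F(w)\ge F(z)-G-\frac{G^2}{2\beta}-\frac\beta2\|w-z\|^2$ shows that $F-C\le F_\beta\le F$. Subgradients of $F_\beta$ satisfy \eqref{prox} with $F_\beta$ in place of $F$, so they too are bounded. Every proximal pair of $F$ is also one of $F_\beta$. The envelope $\mathcal M(x)=\Phi_\beta(\hat x)+\varrho\|x-\hat x\|^2$ is Lipschitz and bounded below.

\textbf{Step 2: one window.} Let $\ell=\lfloor\sqrt{\tau/\sigma}\rfloor\in[1,\tau]$. Fix $k$ and put $q=x_k-\hat x_k$. Take $\hat y\in\partial F_\beta(A\hat x_k)$ of least norm with $\nabla H(\hat x_k)+A^T\hat y=2\varrho q$. Both $q$ and $\hat y$ are bounded, and
\[
\ip q{\nabla H(x_k)+A^T\hat y}\ge(2\varrho-L)\|q\|^2 .
\]
For $k\le t<k+\ell$, put $q_t=x_t-\hat x_k$ and $p_t=Ax_t-z_{t+1}$. Adding the inequalities \eqref{prox} for $F_\beta$ at $(z_{t+1},y_t)$ and $(A\hat x_k,\hat y)$ gives $\ip{u_t-\hat y+\beta Aq_t}{Aq_t-p_t}\ge0$. Equivalently,
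\[
\ip{y_t-\hat y}{Aq_t}\ge-\beta\|Aq_t\|^2+\ip{u_t-\hat y+2\beta Aq_t}{p_t}.
\]
Replacing $q_t,p_t,\nabla H(x_t)$ by $q,r_t,\nabla H(x_k)$ costs $O(\ell/\tau)$ in expectation. With $w=\hat y-2\beta Aq$, we obtain
\[
\E\ip q{\nabla H(x_t)+A^Ty_t}\ge\varrho\E\|q\|^2+\E\ip{u_t-w}{r_t}-C\ell/\tau .
\]
The left side equals $-\tau\E\ip q{d_t}$, by unbiasedness. Moreover,
\[
\E\sum_{t=k}^{k+\ell-1}\ip{u_t-w}{r_t}=\E\frac{\|u_{k+\ell}-w\|^2-\|u_k-w\|^2}{2\sigma\beta}-\frac{\sigma\beta}2\sum_{t=k}^{k+\ell-1}\E\|r_t\|^2\ge-\frac C\sigma-C\sigma\ell .
\]

\textbf{Step 3: summation.} Insert these bounds in
\[
\mathcal M(x_{k+\ell})\le\mathcal M(x_k)+2\varrho\ip q{x_{k+\ell}-x_k}+\varrho\|x_{k+\ell}-x_k\|^2.
\]
This gives
\[
2\varrho^2\E\|x_k-\hat x_k\|^2\le\frac\tau\ell\E\big[\mathcal M(x_k)-\mathcal M(x_{k+\ell})\big]+C\Big(\sigma+\frac1{\sigma\ell}+\frac\ell\tau\Big).
\]
Summed over $k<T$, the envelope differences are at most $\sum_{k<\ell}(\E\mathcal M(x_k)-\inf\mathcal M)\le C\ell$. Dividing by $T$ proves the theorem.
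\end{proof}

\begin{proof}[Proof of Theorem \ref{lone}]
The $z$-update is hard thresholding. Hence $\ip{y_t}{z_{t+1}}=0$ and $\|y_t\|_\infty\le\mu$, and the non-zero entries of $z_{t+1}$ are at least $\theta$ in absolute value. By \eqref{rel} and Young's inequality,
\begin{align*}
\ip{y_t}{Ax_{t+1}}=\ip{y_t}{r_t}
&=\frac{\|u_{t+1}\|^2-\|u_t\|^2}{2\sigma\beta}+(1-\tfrac\sigma2)\beta\|r_t\|^2-\beta\ip{Ad_t}{r_t}\\
&\ge\frac{\|u_{t+1}\|^2-\|u_t\|^2}{2\sigma\beta}+c_\eta\beta\|r_t\|^2-\frac\tau4\|d_t\|^2,
\end{align*}
where $c_\eta=1-\frac\sigma2-\eta$. Convexity and smoothness give
\[
\ip{\nabla H(x_t)}{x_{t+1}-x^*}\ge H(x_{t+1})-H(x^*)-\tfrac L2\|d_t\|^2.
\]
Let $\mathcal E_t=\frac\tau2\|x_t-x^*\|^2+\frac1{2\sigma\beta}\|u_t\|^2$. Pairing the last identity of \eqref{rel} with $x_{t+1}-x^*$ yields
\[
\mathcal E_{t+1}-\mathcal E_t+H(x_{t+1})+c_\eta\beta\|r_t\|^2+\tfrac\tau8\|d_t\|^2\le H(x^*)+\mu\|Ax^*\|_1+\ip{e_t}{x_{t+1}-x^*}.
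\]
The vector $x_{t+1}-e_t/\tau$ is determined by the past, so the last term has conditional mean $\E_t\|e_t\|^2/\tau$. As $V/\tau\le\tau/8$, every stopping time $\nu\le T$ satisfies
\begin{equation}\label{en}
\E\,\mathcal E_\nu+\E\sum_{t<\nu}\big(H(x_{t+1})+c_\eta\beta\|r_t\|^2\big)\le TB .
\end{equation}

On $\Omega$, each coordinate satisfies $|(r_t)_i|\ge(1-\eta)|(z_{t+1})_i|$. Since $\beta\theta=\mu$, this gives $\beta\|r_t\|^2\ge(1-\eta)^2\mu\|z_{t+1}\|_1$. Also $\|u_T\|_\infty\le(1+2\eta)\mu\le2\mu$, by \eqref{avg}. Using $\sum_{t<T}r_t=u_T/(\sigma\beta)$, we get
\[
\mu\|A\bar x_T\|_1\le\frac\mu T\sum_{t<T}\|z_{t+1}\|_1+\frac{4m\lambda}{\sigma T}\qquad\text{on }\Omega.
\]
The first claim follows from \eqref{en} with $\nu=T$, the convexity and non-negativity of $H$, and $c_\eta(1-\eta)^2\ge1-\frac\sigma2-3\eta$.

For the second claim, let $\nu$ be the first time with $\|Ax_t\|_\infty>\eta\theta$, capped at $T$. On $\Omega^c$ we have $\|A\|\,\|x_\nu-x^*\|\ge\eta\theta/2$, so $8\|A\|^2\mathcal E_\nu\ge\tau\eta^2\theta^2$. Markov's inequality and \eqref{en} finish the proof.
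\end{proof}

\end{document}
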